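# Kernel estimates of spectral density functions of sample covariance matrices at the critical bandwidth: An Erdős–Rényi law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jing, Pan, Shao and Zhou proved that kernel estimators of the limiting spectral density $f$ of a $p\times p$ sample covariance matrix are uniformly consistent for bandwidths $n^{-2/5}\ll h\ll1$. We determine exactly how these estimators fail when $ph\sim\kappa\sqrt{\log n}$. We assume real i.i.d. entries with finite variance and population spectra bounded away from zero and infinity, and we work on a compact interval where $f>0$. The rescaled local eigenvalue distributions then fill, in probability, the set of positive measures of logarithmic energy at most one. Consequently, the graph of the estimator converges to a band of positive width, given by a variational formula. For the Gaussian kernel, the uniform error tends to $1/(\pi\kappa)$ whenever $\kappa\max f\ge2/\pi$.

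## 1. Introduction

Let $\mathbf X_n=(X_{ij})$ be a $p\times n$ array of i.i.d. real random variables with mean zero and variance one. For a nonrandom positive definite matrix $\mathbf T_n$, put
$$\mathbf A_n=\frac1n\mathbf T_n^{1/2}\mathbf X_n\mathbf X_n^T\mathbf T_n^{1/2}.$$
Write $\lambda_1,\dots,\lambda_p$ for its eigenvalues and $F^{\mathbf A_n}$ for their empirical distribution. If $c_n=p/n\to c$ and $H_n=F^{\mathbf T_n}\to H$, then $F^{\mathbf A_n}$ converges almost surely to a distribution $F_{c,H}$ [20]. The Stieltjes transform $\underline m$ of $(1-c)\delta_0+cF_{c,H}$ solves
$$\frac1{\underline m}=-z+c\int\frac{t\,dH(t)}{1+t\underline m}.\tag{1.1}$$
By Silverstein and Choi [21], $\underline m$ extends continuously to $\mathbb R\setminus\{0\}$, and $F_{c,H}$ has density $f=\Im\underline m/(c\pi)$ on $(0,\infty)$.

Jing, Pan, Shao and Zhou [12] introduced the estimator
$$f_n(x)=\frac1{ph}\sum_{k=1}^pK\Big(\frac{x-\lambda_k}{h}\Big).\tag{1.2}$$
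They proved uniform consistency when $h\to0$, $nh^{5/2}\to\infty$ and the entries have sixteen moments. Pan, Shao and Zhou [17] obtained a central limit theorem for $f_n$, and Ledoit and Wolf [16] based a shrinkage method on a variant of it. When all moments are finite, the local law of Knowles and Yin [14] permits $h\ge n^{-1+\varepsilon}$ in the regular bulk. None of these results describes the breakdown of the estimator.

For an i.i.d. sample, the breakdown is well understood. Stute [22] found the exact uniform size of the random error when $nh\gg\log n$. When $nh$ is of order $\log n$, Deheuvels and Mason [8] proved a functional Erdős–Rényi law: the local empirical distributions fill a ball of Poisson entropy.

For eigenvalues, the largest gaps of complex Hermitian matrices suggest the scale $\sqrt{\log n}/n$; see Ben Arous and Bourgade [3] and Landon, Lopatto and Marcinek [15]. So do the Gaussian tail bounds of Bourgade, Mody and Pain [7] for $\beta$-ensembles. Logarithmic energy governs the global large deviations of Gaussian matrices [4]. Holcomb and Valkó [11] found the large deviations of the number of points of the $\mathrm{Sine}_\beta$ process in one long interval.

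This paper identifies all the local profiles that occur in the bulk spectrum of $\mathbf A_n$ at scale $\sqrt{\log n}/n$. This gives the exact limit of the uniform error of (1.2). Under the assumptions below, the set of profiles does not depend on $c$, on $\mathbf T_n$, or on the law of the entries.

## 2. Methodology and main results

We assume the following throughout.

- **(A1)** The $X_{ij}$ are real and i.i.d., their law does not depend on $n$, $\mathbb EX_{11}=0$ and $\mathbb EX_{11}^2=1$.
- **(A2)** $c_n\to c\in(0,\infty)$, the eigenvalues of $\mathbf T_n$ lie in $[\tau,1/\tau]$ for a fixed $\tau>0$, and $H_n\to H$ weakly.
- **(A3)** $J\subset(0,\infty)$ is a compact interval of positive length on which $f>0$.

Put $\ell=\sqrt{\log n}$, and view the spectrum near $x\in J$ through the measure
$$\nu_{n,x}=\frac1\ell\sum_{k=1}^p\delta_{pf(x)(\lambda_k-x)/\ell}.$$
Write $\nu(\phi)=\int\phi\,d\nu$, and let $\nu_\circ$ be Lebesgue measure. Positive Radon measures on $\mathbb R$ carry the vague topology, with a fixed compatible metric.

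Let $\hat\phi(\xi)=\int e^{-i\xi s}\phi(s)\,ds$, and let $|D|$ be the Fourier multiplier $|\xi|$. Set
$$\sigma^2(\phi)=\frac1{2\pi^2}\int|\xi||\hat\phi(\xi)|^2d\xi=\frac1\pi\int\phi\,|D|\phi .$$
For $\phi=K$, this is the limiting variance in [17]. The norm dual to $\sigma$ is given by
$$\|\delta\|^2=\frac12\int\frac{|\hat\delta(\xi)|^2}{|\xi|}\,d\xi=-\iint\log|s-t|\,d\delta(s)\,d\delta(t).\tag{2.1}$$
The second equality is classical. It holds when $\delta$ is the difference of two compactly supported measures of equal mass and finite logarithmic energy. Define
$$\mathcal I(\nu)=\sup_{\phi\in C_c^\infty}\Big\{(\nu-\nu_\circ)(\phi)-\tfrac12\sigma^2(\phi)\Big\}=\tfrac12\|\nu-\nu_\circ\|^2,\qquad \mathcal K=\{\nu\ge0:\mathcal I(\nu)\le1\}.$$
The sublevel sets of $\mathcal I$ are compact, convex, and invariant under translation and reflection. Its only zero is $\nu_\circ$.

**Theorem 1.** *Under (A1)–(A3), the set $\{\nu_{n,x}:x\in J\}$ converges to $\mathcal K$ in Hausdorff distance, in probability.*

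Suppose now that $K$ is absolutely continuous and satisfies
$$\int K=1,\qquad \|K\|_*:=\int(|K|+|K'|)<\infty,\qquad\lim_{|u|\to\infty}uK(u)=0.\tag{2.2}$$
These are the conditions of [12], with integrability of $|K|$ made explicit. For $r>0$, put $K_r=K(\cdot/r)$ and
$$\Gamma_K^\pm(r)=\max_{\nu\in\mathcal K}\ \pm(\nu-\nu_\circ)(K_r).$$

**Theorem 2.** *Assume (A1)–(A3) and (2.2), and let $f^*=\max_Jf$.*

*(i) If $ph/\ell\to\kappa\in(0,\infty)$, then the graph of $f_n$ over $J$ converges in Hausdorff distance, in probability, to*
$$\big\{(x,v):x\in J,\ -\Gamma_K^-(\kappa f(x))\le\kappa(v-f(x))\le\Gamma_K^+(\kappa f(x))\big\}.$$
*In particular, $\sup_J\pm(f_n-f)\to\kappa^{-1}\Gamma^\pm_K(\kappa f^*)$ in probability.*

*(ii) The functions $\Gamma_K^\pm$ are positive and nondecreasing. If $\sigma(K)<\infty$, then $\Gamma_K^\pm(r)\le\sqrt2\,\sigma(K)$. Equality holds if and only if, as a distribution,*
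$$\pi r\sigma(K)\pm\sqrt2\,|D|K\ge0.\tag{2.3}$$

*(iii) If $ph/\ell\to0$, then $\sup_Jf_n\to\infty$ in probability.*

**Remark 1.** The value $\sqrt2\,\sigma(K)$ is what a Gaussian approximation predicts. It is exact until the extremal profile would need a negative density of eigenvalues, which is when (2.3) fails.

Both theorems follow from the next one.

**Theorem 3.** *Assume (A1)–(A3).*

*(i) For every sequence $x_n\in J$, the measures $\nu_{n,x_n}$ satisfy a large deviation principle with speed $\log n$ and rate function $\mathcal I$.*

*(ii) If an open set $\mathcal O$ meets $\mathcal K$, then $\mathbb P(\nu_{n,x}\in\mathcal O\text{ for some }x\in J)\to1$.*

**Remark 2.** We do not treat the zeros of $f$, including the spectral edges, and we do not claim almost sure convergence.

## 3. Applications

We begin with the standard normal kernel, used in the simulations of [12]. Here $\sigma^2(K)=1/(2\pi^2)$ and $\max|D|K=1/\pi$. Thus (2.3), with the minus sign, reads $r\ge2/\pi$.

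**Corollary 1.** *Assume (A1)–(A3), and let $K$ be the standard normal density. If $ph/\ell\to\kappa<\infty$ and $\kappa f^*\ge2/\pi$, then*
$$\sup_{x\in J}|f_n(x)-f(x)|\longrightarrow\frac1{\pi\kappa}\qquad\text{in probability}.$$

Next, we give a sharp lower bound over all kernels with a given support, including signed kernels. Let $K^0(s)=\frac2\pi\sqrt{(1-s^2)_+}$.

**Corollary 2.** *In the setting of Theorem 2(i), suppose that $K$ vanishes outside $[-1,1]$. Then the limit of $\sup_J(f-f_n)$ is at least*
$$\min\{f^*,\,2/(\pi\kappa)\},$$
*with equality for $K=K^0$. If also $K>0$ on $(-1,1)$, then $\inf_Jf_n\to0$ in probability if and only if $\kappa\min_Jf\le2/\pi$.*

*Proof.* The harmonic extension of $K^0$ is $\frac2\pi\Im(\sqrt{w^2-1}-w)$. Hence $|D|K^0$ equals $2/\pi$ on $(-1,1)$ and $\frac2\pi(1-|s|/\sqrt{s^2-1})<0$ outside. Also $\sigma(K^0)=\sqrt2/\pi$. Therefore the measure with density
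$$1-\min\{1/r,\pi/2\}\,(|D|K^0)(s/r)\tag{3.1}$$
belongs to $\mathcal K$. Its density is constant on $(-r,r)$, and it gives $\Gamma^-_K(r)\ge\min\{r,2/\pi\}$.

For $K^0$, the reverse inequality follows from Theorem 2(ii) and $K^0\ge0$. It also shows that some $\nu\in\mathcal K$ vanishes on $(-r,r)$ exactly when $r\le2/\pi$. Now apply Theorem 2(i). ∎

Finally, Remark 2 of [12] conjectures the rate $\sqrt{\log n}/n$ for two Kolmogorov distances. For Wigner matrices with light tails, the maximal deviation is known to have order $\log n/n$ [6]. The following shows that the conjecture for $\mathbb E\sup|F^{\mathbf A_n}-F_{c_n,H_n}|$ fails for every model covered by both [12] and (A1)–(A2). Its hypothesis holds for $F_{c_n,H_n}$ by Lemma 2 of [12].

**Corollary 3.** *Assume (A1)–(A3). Let $G_n$ be distribution functions whose densities on $J$ converge uniformly to $f$. Then $(p/\ell)\sup_J|F^{\mathbf A_n}-G_n|\to\infty$ in probability.*

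*Proof.* Take $K\in C_c^\infty$ with $\int K=1$, and take $r$ so large that (2.3) holds. For $x$ in a smaller interval, integration by parts gives
$$(\nu_{n,x}-\nu_\circ)(K_r)\le\frac p\ell\sup_J|F^{\mathbf A_n}-G_n|\int|K'|+o(1).$$
The supremum of the left side over $x$ tends to $\sqrt2\sigma(K)$. The ratio $\sigma(K)/\int|K'|$ is unbounded along smooth approximations of an indicator. ∎

## 4. Proofs of Theorems 1 and 2

From here on, $C$ denotes a constant that may change from line to line.

### 4.1. Proof of Theorem 1

Let $\mathcal O\supset\mathcal K$ be open. Since $\mathcal I$ has compact sublevel sets, $\inf_{\mathcal O^c}\mathcal I>1$. Theorem 3(i) gives
$$\sup_{x\in J}\mathbb P(\nu_{n,x}\notin\mathcal O)\le n^{-1-\varepsilon}$$
for some $\varepsilon>0$ and all large $n$. By a union bound, the largest distance from $\nu_{n,x}$ to $\mathcal K$ over $x\in J\cap n^{-1}\mathbb Z$ tends to zero in probability.

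Every other $\nu_{n,x}$ is the image of one of these measures under an affine map $s\mapsto(1+o(1))s+O(1/\ell)$. Affine maps act continuously and $\mathcal K$ is compact, so the conclusion extends to all $x\in J$.

For the opposite inclusion, cover $\mathcal K$ by finitely many small balls centered in $\mathcal K$ and apply Theorem 3(ii). ∎

### 4.2. Proof of Theorem 2

Apply Theorem 1 to an interval $J'$ containing $J$ in its interior. With probability tending to one, every subinterval of $J'$ of length $\ell/p$ contains at most $C\ell$ eigenvalues. Also $\nu([k,k+1])\le C$ for all $\nu\in\mathcal K$ and $k\in\mathbb Z$. We combine these facts with
$$\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|\phi|\le\|\phi\|_*.\tag{4.1}$$
On $J$, the eigenvalues outside $J'$ contribute at most $h^{-1}\sup_{|u|\ge1/(Ch)}|K(u)|=o(1)$ to $f_n$.

(i) By (4.1), we may approximate $K$ in $\|\cdot\|_*$ by functions in $C_c^\infty$, both in $f_n$ and in $\nu(K_r)$. For such a function,
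$$f_n(x)=\kappa^{-1}\int K\Big(-\frac{s}{\kappa f(x)}\Big)\,d\nu_{n,x}(s)+o_{\mathbb P}(1)$$
uniformly on $J$, and the integral is jointly continuous in $(x,\nu)$. Theorem 1, applied to small subintervals, shows that $\{(x,\nu_{n,x})\}$ converges to $J\times\mathcal K$. Since $\mathcal K$ is convex and invariant under reflection, the graph converges to the stated band. The formula for the suprema uses the monotonicity in (ii).

(ii) Choose $\psi\in C_c^\infty$ with $\int\psi=0$ and $\int K_r\psi\ne0$. The densities $1\pm\varepsilon\psi$ show that $\Gamma_K^\pm(r)>0$.

Pushing $\delta=\nu-\nu_\circ$ forward under $s\mapsto as$, with $a\ge1$, preserves both $\|\delta\|$ and the inequality $\delta\ge-\nu_\circ$. This proves monotonicity.

If $\sigma(K)<\infty$, then $K_r$ can be approximated from $C_c^\infty$ in $\sigma$ and $\|\cdot\|_*$ simultaneously. Cauchy–Schwarz gives $\pm\delta(K_r)\le\sqrt2\sigma(K)$, with equality exactly when
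$$\delta=\pm\frac{\sqrt2}{\pi r\sigma(K)}(|D|K)(\cdot/r).$$
Condition (2.3) says that $\nu_\circ+\delta\ge0$ for this $\delta$.

(iii) Let $\phi\in C_c^\infty$ be a probability density. Put $\varepsilon=phf(x)/\ell$ and $\phi_\varepsilon(t)=\int\phi(t+\varepsilon u)K(u)\,du$. Then $\|\phi_\varepsilon-\phi\|_*\to0$. Hence, uniformly on a subinterval of the interior of $J$,
$$\sup_Jf_n\ge\int\phi(s)f_n\Big(x+\frac{s\ell}{pf(x)}\Big)ds=f(x)\nu_{n,x}(\phi_\varepsilon)=f(x)\nu_{n,x}(\phi)+o_{\mathbb P}(1).$$
The density (3.1) is unbounded, so $\max_{\mathcal K}\nu(\phi)$ can be made arbitrarily large. Theorem 1 finishes the proof. ∎

## 5. Proof of Theorem 3

### 5.1. Summary of argument

We condition on the large entries and integrate by parts in the others. This gives a local law, and then an approximate loop equation that remains valid under changes of measure of polynomial size.

For general $\mathbf T_n$ and heavy tails, the loop equation contains a term that depends on the eigenvectors. The key step removes this term. A rotation of the eigenvectors, together with the positivity of a sum of squares, bounds it above and below by macroscopic averages.

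Integrating the loop equation then gives the cost of deforming the spectrum locally. A Liouville argument identifies that cost as $\mathcal I$. A counting argument, which needs no decorrelation estimate, proves part (ii).

Several tools come from earlier work. Conditioning on large entries is used in [1]. The local law follows the schemes of [7, 10], and delocalization is deduced from it as in [9]. Changes of variables in log-gases go back to [13, 19]. Microscopic loop equations are used to prove universality in [5].

**Notation.** Let $N=p+n$. The index $i$ ranges over $1,\dots,p$, and $j$ ranges over $p+1,\dots,N$; we relabel the columns of $\mathbf X_n$ accordingly. Let $\mathbf E_1,\mathbf E_2$ project onto these two groups of coordinates. Put
$$\Delta_{ij}=e_ie_j^T+e_je_i^T,\qquad\mathbf Z=n^{-1/2}\sum_{i,j}X_{ij}\Delta_{ij},\qquad\mathbf D=\operatorname{diag}(\mathbf T_n^{1/2},\mathbf I_n),\qquad\mathbf S=\mathbf{DZD}.$$
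For $z=y+i\eta$, let $\mathbf G=(\mathbf S-z)^{-1}$ and $\widetilde{\mathbf G}=\mathbf{DGD}=(\mathbf Z-z\mathbf D^{-2})^{-1}$. Then
$$\tau\,\Im\widetilde{\mathbf G}\le\eta\,\widetilde{\mathbf G}^*\widetilde{\mathbf G}\le\tau^{-1}\Im\widetilde{\mathbf G}.\tag{5.1}$$
With $\mathbf Y^o=\mathbf E_1\mathbf Y\mathbf E_2+\mathbf E_2\mathbf Y\mathbf E_1$, we have
$$\sum_{i,j}\Delta_{ij}\mathbf Y\Delta_{ij}=\mathbf E_1\operatorname{tr}(\mathbf E_2\mathbf Y)+\mathbf E_2\operatorname{tr}(\mathbf E_1\mathbf Y)+(\mathbf Y^o)^T.\tag{5.2}$$

Let $s_k$ and $\mathbf u_k$ be the eigenvalues and orthonormal eigenvectors of $\mathbf S$. The nonzero $s_k$ are the numbers $\pm\sqrt{\lambda}$, where $\lambda$ runs over the positive eigenvalues of $\mathbf A_n$. The measure $\mu_n=n^{-1}\sum\delta_{s_k}$ converges to a measure $\mu$ with Stieltjes transform
$$\mathfrak m(z)=2z\underline m(z^2)+(1-c)/z.$$
For $y>0$, write $\mathfrak m(y)=-\mathfrak h(y)+i\pi\rho(y)$. Both functions are continuous, and $\rho(y)=2cyf(y^2)$.

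Let $J_0=\{\sqrt x:x\in J\}$. Fix a compact interval $I\subset(0,\infty)$ that contains $J_0$ in its interior and on which $\rho>0$. For $y\in J_0$, put
$$\eta_y=\frac{\ell}{n\rho(y)},\qquad\tilde\nu_y=\frac1\ell\sum_k\delta_{(s_k-y)/\eta_y}.$$
We prove Theorem 3 for $\tilde\nu_y$ and return to $\nu_{n,x}$ at the end.

Divided differences are written $\phi[s_0,\dots,s_q]$. For $\phi\in C_c^\infty$, we use the Helffer–Sjöstrand formula
$$\phi(s)=\frac1\pi\int_{\mathbb C}\frac{\bar\partial\tilde\phi(w)}{s-w}\,d^2w,\qquad\bar\partial\tilde\phi(w)=O(|\Im w|^4).\tag{5.3}$$
Here $\tilde\phi$ is a compactly supported extension of $\phi$ that vanishes unless $\Re w\in\operatorname{supp}\phi$.

**Truncation.** Call $(i,j)$ *large* if $|X_{ij}|>n^{1/4}$. Let $\mathcal F$ be generated by the positions and values of the large entries, and put
$$\mathbf R=\mathbb E(\mathbf Z\mid\mathcal F),\qquad\mathbf W=\mathbf Z-\mathbf R,\qquad\boldsymbol\Xi=\mathbf D^{-1}\mathbf W\mathbf D^{-1}.$$
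Given $\mathcal F$, the $W_{ij}$ are independent, centered and bounded by $2n^{-1/4}$. They vanish at large pairs. Elsewhere they have variance $v_n/n$, where $v_n\to1$. Moreover $n\mathbb ER_{ij}^2\to0$.

An event is *overwhelming* if its probability is $1-O(n^{-A})$ for every $A$. The following events are overwhelming.

- **(a)** Each row and each column contains at most $n^{1/2}$ large pairs.
- **(b)** $\sum_{i,j}\min(R_{ij}^2,1)\le\varepsilon n$, for any fixed $\varepsilon>0$.
- **(c)** $\|\mathbf W\|\le C$.
- **(d)** $\mu_n$ lies in any fixed weak neighborhood of $\mu$.

Chernoff's inequality gives (a) and (b). For (c), we use [2, Corollary 3.12 and Remark 3.13]. It states that a symmetric matrix with independent centered entries bounded by $b$, and row sums of variances at most $a^2$, has norm above $Ca+t$ with probability at most $Ne^{-t^2/(Cb^2)}$. Fact (d) follows from [20] and the bounded differences inequality, since changing one column of $\mathbf X_n$ changes $\mathbf S$ by rank at most two.

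### 5.2. Integration by parts

A sequence $\eta_*\in[1/n,1]$ is *controlled* if the following event is overwhelming:
$$\max_\alpha(\mathbf D|\mathbf G(y+i\eta)|\mathbf D)_{\alpha\alpha}\le n^{1/200}\quad\text{for all }y\in I,\ \eta_*\le\eta\le1.\tag{5.4}$$
For $y$ and $\eta$ in this range, we make three definitions.

A *local matrix* is $\mathbf F=\eta^{-1}\phi((\mathbf S-y)/\eta)$, where either $\phi(s)=(s-i)^{-1}$ or $\phi$ belongs to a fixed bounded subset of $C_c^\infty$.

A *statistic* is the real or imaginary part of $n^{-1}\operatorname{tr}\mathbf{CF}$, where $\mathbf C$ is nonrandom and of bounded norm.

A *weight* is $\Phi=e^U$, where $U$ is a smooth real function of any number of statistics, possibly at different $y$ and $\eta$. The function $U$ may depend on $\mathcal F$. On the range of the statistics, it must satisfy
$$|U|\le C\log n,\qquad\sum_a|\partial_aU|+\sum_{a,b}|\partial_a\partial_bU|\le C\log^2n.$$

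Write $\mathbb E_\Phi Y=\mathbb E(\Phi Y)/\mathbb E\Phi$. Overwhelming events remain overwhelming under this measure. Let $\partial_{ij}$ denote differentiation in $W_{ij}$, with $\mathbf R$ fixed.

**Lemma 1.** *Let $\eta_*$ be controlled, let $\Phi$ be a weight, and let $\mathbf V=\mathbf{CFB}$ with $\mathbf C,\mathbf F$ as above. Suppose that $\mathbf B$ is one of the following:*

1. *$\mathbf D^{-1}$;*
2. *a smooth $\mathcal F$-measurable matrix function of four statistics, with fixed compact support and with derivatives of each order bounded in norm by constants;*
3. *$\boldsymbol\Xi\, b(\mathbf S)\mathbf D^{-1}$, for a fixed $b\in C_c^\infty$.*

*Then*
$$\mathbb E\Big[\frac\Phi n\operatorname{tr}\mathbf{WV}\Big]=\frac{v_n}{n^2}\sum_{i,j}\mathbb E\,\partial_{ij}\big[\Phi\operatorname{tr}\Delta_{ij}\mathbf V\big]+O(n^{-1/10})\,\mathbb E\Phi.$$

*Proof.* Put $Y_{ij}=\Phi\operatorname{tr}\Delta_{ij}\mathbf V$ and $\Lambda=n^{1/100}$. A subscript $t$ means that $W_{ij}$ has been shifted by $t$, where $|t|\le4n^{-1/4}$. Apply Taylor's formula conditionally on $\mathcal F$ and the other entries. The error to be estimated is at most
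$$Cn^{-9/4}\sum_{i,j}\mathbb E\sup_t|\partial_{ij}^2Y_{ij}|+Cn^{-2}\,\mathbb E\sum_{(i,j)\text{ large}}|\partial_{ij}Y_{ij}|.\tag{5.5}$$
All terms are bounded by a power of $n$, and $\mathbb E\Phi\ge n^{-C}$. We may therefore work on the events (a), (c) and (5.4).

*Shifted resolvents.* For real $s$,
$$|s-y-i\eta|^{-1}\le C+C\int_\eta^1\Im(s-y-iu)^{-1}\,\frac{du}u.\tag{5.6}$$
By (5.4), the matrix $t|\mathbf G|^{1/2}\mathbf D\Delta_{ij}\mathbf D|\mathbf G|^{1/2}$ has norm at most $1/2$. A Neumann series gives $\Im\mathbf G_t\le2|\mathbf G|$ at every point of (5.4). Hence
$$|\mathbf G_t(z)|\le\mathbf Q:=C(\log n)(|\mathbf G(z)|+\mathbf I).$$
For large $n$, we have $(\mathbf{DQD})_{\alpha\alpha}\le\Lambda$ and $\operatorname{tr}\mathbf Q\le Cn\Lambda$.

*Derivatives of $\mathbf F$ and $\Phi$.* Write $\mathbf F=F(\mathbf S)$. By (5.3), or directly for the resolvent,
$$|F[s_0,\dots,s_q]|\le C\prod_{k=0}^q|s_k-z|^{-1},\qquad q\le2.$$
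Insert this in the divided difference formula for derivatives of a matrix function. Cauchy–Schwarz in each eigenvalue index gives
$$|\mathbf a^T(\partial_{ij}^q\mathbf F)_t\mathbf b|\le C\Lambda^q\|\mathbf Q^{1/2}\mathbf a\|\,\|\mathbf Q^{1/2}\mathbf b\|.\tag{5.7}$$
Thus the $q$th derivative of a statistic is $O(\Lambda^{q+1})$. In particular $U_t-U=o(1)$, and $|(\partial_{ij}^q\Phi)_t|\le\Lambda^5\Phi$ for $q\le2$.

*Derivatives of $\mathbf B$.* Let $\omega_{ij}$ be the supremum of $\|\mathbf Q^{1/2}(\partial_{ij}^q\mathbf B)_te_\alpha\|$ over $t$, $q\le2$ and $\alpha\in\{i,j\}$. We claim that
$$\sum_{i,j}\omega_{ij}^2\le Cn\Lambda^8\operatorname{tr}\mathbf Q\le Cn^2\Lambda^9.\tag{5.8}$$
For any matrix $\mathbf Y$ not depending on $i,j,t$,
$$\sum_{i,j}\sum_{\alpha\in\{i,j\}}\|\mathbf Q^{1/2}\mathbf Ye_\alpha\|^2\le N\|\mathbf Y\|^2\operatorname{tr}\mathbf Q.$$
This covers case 1. In case 2, write $\mathbf B$ as a Fourier integral in its four arguments $\xi$. The derivatives of $e^{ik\cdot\xi}$ are $O((1+|k|)^2\Lambda^4)$, so Minkowski's inequality gives (5.8).

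In case 3, use (5.3) and the following identity at the spectral parameter $w$:
$$\boldsymbol\Xi_t\mathbf G_t=\boldsymbol\Xi\mathbf G-t\,\boldsymbol\Xi\mathbf{GD}\Delta_{ij}\mathbf D\mathbf G_t+t\,\mathbf D^{-1}\Delta_{ij}\mathbf D^{-1}\mathbf G_t.$$
The vectors to be bounded are linear combinations of columns $i$ and $j$ of $\boldsymbol\Xi\mathbf G\mathbf D^{\pm1}$ and $\mathbf D^{-1}$. The coefficients are $O(|\Im w|^{-3})$, and these matrices have norm $O(|\Im w|^{-1})$. Integration in $w$ proves (5.8).

*Conclusion.* Put $\omega_\alpha=\|\mathbf Q^{1/2}\mathbf C^Te_\alpha\|$, so that $\sum\omega_\alpha^2\le Cn\Lambda$. We have shown that
$$\sup_t|\partial_{ij}^qY_{ij}|\le C\Lambda^7\Phi\,(\omega_i+\omega_j)\,\omega_{ij}.$$
By Cauchy–Schwarz, the sum over all pairs is at most $Cn^2\Lambda^{12}\Phi$. By (a), the sum over large pairs is at most $Cn^{7/4}\Lambda^{12}\Phi$. Hence (5.5) is $O(n^{-1/4}\Lambda^{12})\mathbb E\Phi$. ∎

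### 5.3. A local law

We need a small ball estimate of the kind studied in [18].

**Lemma 2.** *Let $\mathbf x$ have i.i.d. coordinates distributed as $X_{11}$. There is $c_0>0$ such that, for every nonzero complex matrix $\mathbf Y$ and every vector $\mathbf b$,*
$$\mathbb P(\|\mathbf{Yx}-\mathbf b\|\le c_0\|\mathbf Y\|_F)\le2\exp(-c_0\|\mathbf Y\|_F^2/\|\mathbf Y\|^2).$$

*Proof.* By separating real and imaginary parts, we may take $\mathbf Y$ and $\mathbf b$ real. We may also assume that $\|\mathbf Y\|\le1$ and $r=\|\mathbf Y\|_F^2\ge18$.

Choose $t>0$ such that $|\mathbb Ee^{iuX_{11}}|\le e^{-u^2/4}$ for $|u|\le2t$. Let $\mathbf g$ be a standard Gaussian vector, and put
$$\psi(u)=\min\{|u|,(2-|u|)_+\},\qquad Y^2=\sum_k\psi((\mathbf Y^T\mathbf g)_k)^2.$$
Then
$$\mathbb Ee^{-t^2\|\mathbf{Yx}-\mathbf b\|^2/2}=\mathbb Ee^{it\mathbf g\cdot(\mathbf{Yx}-\mathbf b)}\le\mathbb Ee^{-t^2Y^2/4}.$$
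The function $Y$ is 1-Lipschitz in $\mathbf g$, and $\mathbb EY^2\ge r/6$. Gaussian concentration gives $\mathbb EY\ge\sqrt r/3$ and $\mathbb P(Y\le\sqrt r/6)\le e^{-r/72}$. Markov's inequality completes the proof. ∎

**Lemma 3.** *The sequence $\eta_*=1/n$ is controlled. For all $\varepsilon,A>0$, there is $r$ such that, with probability $1-O(n^{-A})$,*
$$|n^{-1}\operatorname{tr}\mathbf G(z)-\mathfrak m(z)|\le\varepsilon\quad\text{for all }y\in I,\ r\ell/n\le\eta\le1.$$

*Proof. Step 1: the limiting equation.* Let $g=(g_1,g_2)$, where $g_a=n^{-1}\operatorname{tr}\mathbf E_a\widetilde{\mathbf G}$. Then $n^{-1}\operatorname{tr}\mathbf G=2g_2+(1-c_n)/z$. Consider the map
$$\Pi_z(g)=\Big(-c\int\frac{t\,dH(t)}{z+tg_2},\ -\frac1{z+g_1}\Big).$$
By (1.1), it has a fixed point $\gamma(z)\in(\mathbb C^+)^2$ with $\gamma_2=z\underline m(z^2)$, and $\gamma$ is continuous on $I+i[0,1]$. Eliminating $g_1$ gives a holomorphic self-map of $\mathbb C^+$ that is not the identity. By the Schwarz lemma, the fixed point is unique.

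Fix a compact set $\mathcal C\subset(\mathbb C^+)^2$ containing a neighborhood of the range of $\gamma$. By (d), we can also require that it contain all $g(y+i)$, $y\in I$, with overwhelming probability. By compactness, a point $g\in\mathcal C$ is close to $\gamma(z)$ whenever $|g-\Pi_z(g)|$ is small, uniformly in $z$.

*Step 2: the law on a controlled range.* Suppose that $\eta_*$ is controlled and $\eta\ge\max(\eta_*,r\ell/n)$. Put
$$\boldsymbol\Sigma=v_n(g_2\mathbf E_1+g_1\mathbf E_2),\qquad\mathbf M(g)=(\mathbf R-z\mathbf D^{-2}-\boldsymbol\Sigma)^{-1}.$$
On compact subsets of $(\mathbb C^+)^2$, the matrix $\mathbf M$ and its derivatives are bounded, whatever $\mathbf R$ is.

By (b), $\mathbf R$ is the sum of a matrix of rank at most $2\varepsilon' n$ and a matrix of squared Frobenius norm at most $2\varepsilon' n$, for any fixed $\varepsilon'>0$. The resolvent identity then shows that $n^{-1}\operatorname{tr}\mathbf E_a\mathbf M(g)$ is arbitrarily close to $\Pi_z(g)_a$. This holds uniformly in $g\in\mathcal C$ and $z$, with overwhelming probability.

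Let $\omega$ be a smooth cutoff, compactly supported in $(\mathbb C^+)^2$ and equal to one on $\mathcal C$. Set $\mathbf B=\omega(g)\mathbf E_a\mathbf M(g)$. Since $\mathbf M-\widetilde{\mathbf G}=\mathbf M(\mathbf W+\boldsymbol\Sigma)\widetilde{\mathbf G}$,
$$P:=\omega(g)\big(n^{-1}\operatorname{tr}\mathbf E_a\mathbf M-g_a\big)=n^{-1}\operatorname{tr}(\mathbf W+\boldsymbol\Sigma)\widetilde{\mathbf G}\mathbf B.$$
Let $P'$ be one of $\pm\Re P,\pm\Im P$. Apply Lemma 1 with $\mathbf V=\widetilde{\mathbf G}\mathbf B$ and $\Phi=e^{tP'}$, where $0\le t\le A'\log n$.

On the support of $\omega$, (5.1) gives $\|\widetilde{\mathbf G}\|_F^2\le Cn/\eta$. By (5.2), the derivative of $\widetilde{\mathbf G}$ cancels the term with $\boldsymbol\Sigma$, up to
$$-v_nn^{-2}\operatorname{tr}\widetilde{\mathbf G}^o\widetilde{\mathbf G}\mathbf B=O(1/(n\eta)).$$
Also $\partial_{ij}g_a=-2n^{-1}(\widetilde{\mathbf G}\mathbf E_a\widetilde{\mathbf G})_{ij}$. By Cauchy–Schwarz, the derivatives of $\Phi\mathbf B$ contribute at most $C(1+t)n^{-3}\eta^{-1}\|\widetilde{\mathbf G}\|_F^2\,\Phi$. Therefore
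$$\frac d{dt}\log\mathbb Ee^{tP'}\le\frac{C(1+t)}{(n\eta)^2}+o(1)\le\frac{CA'}{r^2}+o(1),$$
where $C$ does not depend on $A'$ or $r$. Given $\delta$ and $A'$, a large $r$ yields $\mathbb P(P'>\delta)\le n^{-A'\delta/2}$.

The function $P$ is $Cn^2$-Lipschitz in $z$, so we may take a union bound over a net. With probability $1-O(n^{-A})$, every $z$ in the range satisfies either $g(z)\notin\mathcal C$ or $|g(z)-\gamma(z)|\le\varepsilon/3$. For small $\varepsilon$, continuity from $\eta=1$ excludes the first alternative.

*Step 3: the diagonal entries.* Fix $\alpha$, and let $\widetilde{\mathbf G}^{(\alpha)}$ be the inverse of the minor of $\mathbf Z-z\mathbf D^{-2}$ without row and column $\alpha$. It also satisfies (5.1). Let $\mathbf w$ be the deleted column, without its diagonal entry, and let $\mathbf v=\widetilde{\mathbf G}e_\alpha$.

The coordinates of $\mathbf v$ other than $\alpha$ form the vector $-\widetilde G_{\alpha\alpha}\widetilde{\mathbf G}^{(\alpha)}\mathbf w$. Since $|\widetilde G_{\alpha\alpha}|\ge\tau\eta\|\mathbf v\|^2$, we obtain
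$$|\widetilde G_{\alpha\alpha}|^{-1}\ge\tau\eta\|\widetilde{\mathbf G}^{(\alpha)}\mathbf w\|^2=\tau\|\mathbf{Yx}-\mathbf b\|^2.$$
Here $\mathbf x$ is the deleted row or column of $\mathbf X_n$. The matrix $\mathbf Y$ consists of the columns of $\sqrt{\eta/n}\,\widetilde{\mathbf G}^{(\alpha)}$ in the block $a$ that does not contain $\alpha$. The pair $(\mathbf Y,\mathbf b)$ is independent of $\mathbf x$.

The difference $\widetilde{\mathbf G}-\widetilde{\mathbf G}^{(\alpha)}=\mathbf v\mathbf v^T/\widetilde G_{\alpha\alpha}$ has trace norm at most $1/(\tau\eta)$. Consequently,
$$\|\mathbf Y\|^2\le\frac C{n\eta},\qquad\|\mathbf Y\|_F^2\ge\tau\Im g_a-\frac1{n\eta}.$$
Suppose that $\eta_*\ge n^{-299/300}$ is controlled. Step 2, Lemma 2 and a net argument show that the following event is overwhelming:
$$\max_\alpha|\widetilde G_{\alpha\alpha}(y+i\eta)|\le C\quad\text{for all }y\in I,\ \eta_*\le\eta\le1.\tag{5.9}$$

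*Step 4: iteration.* The function $\eta\,\Im\widetilde G_{\alpha\alpha}(y+i\eta)$ is nondecreasing in $\eta$. Thus (5.9) and (5.6) show that $n^{-1/300}\eta_*$ is controlled. The sequence $\eta_*=1$ is trivially controlled, and 300 iterations reach $1/n$. A final application of Step 2 proves the lemma. ∎

A *Pick function* is a holomorphic map $m:\mathbb C^+\to\mathbb C^+\cup\mathbb R$, extended by $m(\bar w)=\overline{m(w)}$. We use the topology of locally uniform convergence. The measure of $m$ is given by $\nu(\phi)=\pi^{-1}\int\bar\partial\tilde\phi\,m\,d^2w$, and it depends continuously on $m$. In particular, $\tilde\nu_y$ is the measure of
$$m_y(w)=\frac{n^{-1}\operatorname{tr}\mathbf G(y+\eta_yw)+\mathfrak h(y)}{\rho(y)}=\int\frac{d\tilde\nu_y(s)}{s-w}+\frac{\mathfrak h(y)}{\rho(y)}.$$

Let $\mathcal P$ be the class of Pick functions that tend to $i\pi$, uniformly in $\Re w$, as $\Im w\to\infty$. Pick functions with the same measure differ by a real affine function. Hence a member of $\mathcal P$ is determined by its measure, and we identify the two.

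**Lemma 4.** *For each $A$, there are compact sets of Pick functions $\mathcal P_A^1\supset\mathcal P_A^2\supset\cdots$ whose intersection $\mathcal P_A$ lies in $\mathcal P$, such that for every $k$,*
$$\mathbb P(m_y\in\mathcal P_A^k\text{ for all }y\in J_0)=1-O(n^{-A}).$$

*Proof.* Define $\mathcal P_A^k$ by the conditions $|m(w)-i\pi|\le1/q$ for all $q\le k$, $\Im w\ge r_q$ and $|w|\le r_1+k$. For suitable constants $r_q$, the probability bound follows from Lemma 3 and the continuity of $\mathfrak m$. These sets are closed, and $m(ir_1)$ is bounded on them, so they are compact. ∎

### 5.4. The loop equation

For real $\varphi\in C_c^\infty$ and a Pick function $m$, define
$$\mathcal A_\varphi(m)=-\frac1{2\pi}\int\bar\partial\tilde\varphi\;m^2\,d^2w=-\frac1{2\pi}\lim_{\varepsilon\downarrow0}\int\varphi(s)\,\Im m(s+i\varepsilon)^2\,ds.\tag{5.10}$$
This is continuous in $(\varphi,m)$, because $|m(w)|\le C|m(i)|/|\Im w|$ on bounded sets.

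Suppose that $\operatorname{supp}\varphi\subset(-r,r)$. Write $m(w)=\int_{(-r,r)}(s-w)^{-1}d\nu(s)+V'(w)$, where $V$ is real analytic on $(-r,r)$. Then (5.3) gives
$$\mathcal A_\varphi(m)=\frac12\iint_{(-r,r)^2}\varphi[s,t]\,d\nu\,d\nu-\int\varphi V'\,d\nu.\tag{5.11}$$

Call a weight *local at $y$* if $U$ is a nonrandom function of statistics $\tilde\nu_{y'}(\phi)$ with $y'\in J_0$ and $|y'-y|\le n^{-\varepsilon_0}$. Here $\varepsilon_0>0$ is fixed and $\phi$ ranges over a bounded subset of $C_c^\infty$. Let $\partial_\varphi$ denote the derivative obtained by moving each atom $s$ of $\tilde\nu_y$ with velocity $\varphi(s)$.

**Lemma 5.** *Let $y=y_n\in J_0$, let $\Phi=e^U$ be local at $y$, and let $\varphi=\varphi_n$ range over a bounded subset of $C_c^\infty$. Then*
$$\mathbb E_\Phi\big[\mathcal A_\varphi(m_y)+\ell^{-2}\partial_\varphi U\big]\longrightarrow0.$$

*Proof.* By linearity and passage to a subsequence, assume that $\varphi\ge0$ and $y\to y_0$. Put
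$$a(s)=\eta_y^{-1}\varphi\Big(\frac{s-y}{\eta_y}\Big),\qquad\theta_k=\mathbf u_k^T\boldsymbol\Xi\mathbf u_k,\qquad\Theta(F)=\frac1n\sum_kF(s_k)\theta_k.$$
By Lemma 4, the $\mathbb E_\Phi$-expected mass of $\tilde\nu_y$ on any compact set is bounded. In particular $\mathbb E_\Phi\mu_n(a)=O(1)$. By (c), the $\theta_k$ are bounded with overwhelming probability.

Take $\mathbf V=\mathbf D^{-1}\mathbf N\mathbf D^{-1}$ in Lemma 1. The right side there is a divergence, which is invariant under the affine change of coordinates from $\mathbf W$ to $\mathbf S$. Thus
$$\mathbb E_\Phi\,n^{-1}\operatorname{tr}\boldsymbol\Xi\mathbf N=v_nn^{-2}\,\mathbb E_\Phi[\operatorname{div}\mathbf N+\dot U]+o(1).\tag{5.12}$$
Here $\dot U$ is the derivative along $\dot{\mathbf S}=(\mathbf N+\mathbf N^T)^o$. Also $\operatorname{div}\mathbf N=\sum_{i,j}\operatorname{tr}(\Delta_{ij}\nabla_{ij}\mathbf N)$, where $\nabla_{ij}\mathbf S=\Delta_{ij}$ and $\nabla_{ij}\boldsymbol\Xi=\mathbf D^{-2}\Delta_{ij}\mathbf D^{-2}$.

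Let $\chi_{kl}=\mathbf u_k^T(\mathbf E_1-\mathbf E_2)\mathbf u_l$. The matrix $\mathbf E_1-\mathbf E_2$ anticommutes with $\mathbf S$. Hence $\chi_{kl}=0$ unless $s_k=-s_l$, and $2F(\mathbf S)^o=F(\mathbf S)-F(-\mathbf S)$. Direct summation gives
$$\sum_{i,j}(\mathbf u_k^T\Delta_{ij}\mathbf u_q)(\mathbf u_k^T\Delta_{ij}\mathbf u_l)=\tfrac12\big(\delta_{ql}-\chi_{kk}\chi_{ql}+\delta_{kl}\delta_{kq}-\chi_{kl}\chi_{kq}\big).\tag{5.13}$$

*Step 1: moving the eigenvalues.* Let $\mathbf N=F(\mathbf S)$, where $F$ is either $a$ or a fixed function in $C_c^\infty(0,\infty)$. The positive eigenvalues move with velocity $F(s_k)$. By (5.13),
$$\operatorname{div}\mathbf N=\frac12\sum_{k,l}F[s_k,s_l]+\frac12\sum_{s_k>0}\Big(F'(s_k)-\frac{F(s_k)}{s_k}\Big).$$
The last sum contributes $O(1/\ell)$ to (5.12). Therefore
$$v_n^{-1}\mathbb E_\Phi\Theta(F)=\mathbb E_\Phi\Big[\frac12\iint F[s,t]\,d\mu_n\,d\mu_n+n^{-2}\dot U\Big]+o(1).\tag{5.14}$$

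Fix a small $\delta>0$. Let $\beta\ge0$ be smooth, with $\mu(\beta)=1$ and support in either $(y_0+\delta,y_0+2\delta)$ or $(y_0-2\delta,y_0-\delta)$. For $F=\beta$ and large $n$, we have $\dot U=0$. The continuity of $\mathfrak m$ up to the real axis gives
$$\frac12\iint\beta[s,t]\,d\mu\,d\mu=\mu(\beta\mathfrak h).$$
Apply (5.14) with the two local weights $\Phi$ and $\Phi(1+\mu_n(a))$. Using (d) and subtracting, we obtain
$$\mathbb E_\Phi[\mu_n(a)\Theta(\beta)]=\mu(\beta\mathfrak h)\,\mathbb E_\Phi\mu_n(a)+o(1).\tag{5.15}$$

*Step 2: rotating the eigenvectors.* Let $b(s)=|s-y_0|\beta(s)$ and $\mathbf N=a(\mathbf S)\boldsymbol\Xi\,b(\mathbf S)$. Then
$$\operatorname{tr}\boldsymbol\Xi\mathbf N=\sum_{k,l}a(s_k)b(s_l)(\mathbf u_k^T\boldsymbol\Xi\mathbf u_l)^2\ge0.$$
For large $n$, the supports of $a$ and $b$ are disjoint. Hence $\operatorname{tr}F(\mathbf S)^o\mathbf N=0$ for every $F$, and $\dot U=0$.

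The derivative of $a(\mathbf S)$ contributes to $\operatorname{div}\mathbf N$ the sum of (5.13) against
$$a[s_k,s_q]\,(\mathbf u_q^T\boldsymbol\Xi\mathbf u_l)\,b(s_l).$$
Only the term $\delta_{ql}$ survives, since in the other three terms neither $s_k$ nor $s_q$ lies in the support of $a$. The derivative of $b(\mathbf S)$ is treated in the same way. The derivative of $\boldsymbol\Xi$ is estimated with (5.2). Altogether,
$$\operatorname{div}\mathbf N\le-\frac12\sum_{k,l}a(s_k)b(s_l)\frac{\theta_k-\theta_l}{s_k-s_l}+C_\tau\operatorname{tr}a(\mathbf S)\,\big(\operatorname{tr}b(\mathbf S)+\max b\big),$$
where $C_\tau$ depends only on $\tau$.

For $s_k\in\operatorname{supp}a$, we have $b(s_l)/(s_l-s_k)=\pm(1+o(1))\beta(s_l)$. The plus sign occurs when $\beta$ lies to the right of $y_0$. Also $b\le2\delta\beta$. Hence (5.12) and (d) yield
$$\pm\mathbb E_\Phi\big[\mu_n(a)\Theta(\beta)-\Theta(a)\big]\le C\delta+o(1),$$
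with $C$ independent of $\delta$. Use (5.15) for both signs and let $\delta\to0$. Since $\mathfrak h$ is continuous,
$$\mathbb E_\Phi[\Theta(a)-\mathfrak h(y)\mu_n(a)]\longrightarrow0.\tag{5.16}$$

*Step 3: rescaling.* Insert (5.16) into (5.14) with $F=a$. With $\rho=\rho(y)$,
$$\mu_n(a)=\rho\,\tilde\nu_y(\varphi),\qquad\iint a[s,t]\,d\mu_n\,d\mu_n=\rho^2\iint\varphi[s,t]\,d\tilde\nu_y\,d\tilde\nu_y,\qquad\frac{\dot U}{n^2}=\frac{\rho^2}{\ell^2}\partial_\varphi U.$$
Division by $\rho^2$ proves the lemma. ∎

### 5.5. The cost of a deformation

A *deformation* is an increasing smooth diffeomorphism $L$ of $\mathbb R$ that equals the identity outside a compact set. Write $L\nu$ for the image of $\nu$. Choose $r$ so that this compact set lies in $(-r,r)$.

If $\nu\in\mathcal P$, then $L\nu\in\mathcal P$, and the two measures have the same function $V$ in (5.11). Define the decrease in energy by
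$$\mathcal D(L,\nu)=\frac12\iint_{(-r,r)^2}\log L[s,t]\,d\nu\,d\nu-\int_{(-r,r)}(V\circ L-V)\,d\nu.$$
Put $L_t=(1-t)\mathrm{id}+tL$ and $\varphi_t=(L-\mathrm{id})/L_t'$. Differentiating $\mathcal D(L_t^{-1}L,\nu)$ in $t$ and using (5.11), we find
$$\mathcal D(L,\nu)=\int_0^1\mathcal A_{\varphi_t}(L_t^{-1}L\nu)\,dt.\tag{5.17}$$
In particular, $\mathcal D$ does not depend on $r$.

A *peak of depth $A$ at $\nu_1$ in $\mathcal O$* is a smooth function $\zeta$ of finitely many integrals $\nu(\phi)$, $\phi\in C_c^\infty$, with bounded derivatives and the following properties. It takes values in $[-A,0]$, vanishes near $\nu_1$, and equals $-A$ outside $\mathcal O$. Such a peak exists in every neighborhood $\mathcal O$ of $\nu_1$.

**Lemma 6.** *Fix $\nu_0\in\mathcal P$, a deformation $L$, $B\ge1$ and $0<\varepsilon<1$. Put $\nu_1=L\nu_0$ and*
$$A=B+3+\max_t|\mathcal A_{\varphi_t}(L_t^{-1}\nu_1)|.$$
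*Let $\zeta$ be a peak of depth $A$ at $\nu_1$ in a sufficiently small neighborhood $\mathcal O$. Let $\Psi\le1$ be a weight, local at $y=y_n$, such that $\partial_{\varphi_t}\Psi=0$ for all $t$. Define*
$$Z(t)=\mathbb E\big[\Psi\,n^{\zeta(L_t\tilde\nu_y)}\big].$$
*For large $n$, if $Z(1)\ge n^{-B}$, then*
$$Z(0)\ge n^{\mathcal D(L,\nu_0)-\varepsilon}Z(1)\ge n^{2-A}.$$

*Proof.* There exist $k$ and $\mathcal O$ with the following property. If $m\in\mathcal P_{A+3}^k$ has measure $\nu$ and $L_t\nu\in\mathcal O$, then
$$|\mathcal A_{\varphi_t}(m)-\mathcal A_{\varphi_t}(L_t^{-1}\nu_1)|\le\varepsilon/2.\tag{5.18}$$
Otherwise, we could let $k\to\infty$, shrink $\mathcal O$ to $\nu_1$, and extract a limit of counterexamples. The limit would be a member of $\mathcal P$ with measure $L_t^{-1}\nu_1$, contradicting the continuity of $\mathcal A$.

Let $\Phi_t$ be the weight defining $Z(t)$. Since $\frac d{dt}\phi\circ L_t=\varphi_t(\phi\circ L_t)'$, Lemma 5 gives
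$$\frac d{dt}\frac{\log Z(t)}{\log n}=-\mathbb E_{\Phi_t}\mathcal A_{\varphi_t}(m_y)+o(1),$$
uniformly in $t$.

Suppose that $Z(t)\ge n^{1-A}$. Under $\mathbb E_{\Phi_t}$, the event $L_t\tilde\nu_y\notin\mathcal O$ has probability at most $1/n$. The event $m_y\notin\mathcal P_{A+3}^k$ has probability $O(n^{-4})$. The quantity $\mathcal A_{\varphi_t}(m_y)$ is bounded outside the latter event, and it is always $O(n^2)$. By (5.18), the derivative is therefore within $\varepsilon$ of $-\mathcal A_{\varphi_t}(L_t^{-1}\nu_1)$.

Integrate backwards from $t=1$. The choice of $A$ keeps $Z(t)$ above $n^{2-A}$, so the estimate remains valid throughout. Formula (5.17) completes the proof. ∎

### 5.6. The upper bound

Define the nonnegative, lower semicontinuous function
$$\mathcal J(\nu)=\sup_{\mathcal O\ni\nu}\ \liminf_{n\to\infty}\frac{-1}{\log n}\log\sup_{y\in J_0}\mathbb P(\tilde\nu_y\in\mathcal O),$$
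where $\mathcal O$ is open. By Lemma 4, $\{\mathcal J<A\}\subset\mathcal P_A$.

Suppose that $\mathcal J(\nu)<\infty$, and apply Lemma 6 with $\nu_0=\nu$, $\Psi=1$ and $B=\mathcal J(\nu)+1$. For suitable $y_n$, we have $Z(1)\ge n^{-\mathcal J(\nu)-\varepsilon}$ along a subsequence. Also $Z(0)\le\mathbb P(\tilde\nu_y\in\mathcal O)+n^{-A}$. Shrinking $\mathcal O$ and then $\varepsilon$ gives
$$\mathcal J(\nu)\ge\mathcal J(L\nu)+\mathcal D(L,\nu).\tag{5.19}$$

**Lemma 7.** *We have $\mathcal J\ge\mathcal I$.*

*Proof.* Suppose that $\mathcal J(\nu)<A$. First, $\nu$ has no atoms. If $s_0$ were an atom, we could choose deformations supported near $s_0$ with $L'\ge1/2$ and $L'(s_0)\to\infty$. Then $\mathcal D(L,\nu)\to\infty$, contradicting (5.19).

*Step 1: local minimization.* Fix $r$ with $\nu([-r,r])>0$, and define $V$ and $\mathcal D$ using the interval $(-2r,2r)$. For measures $\varpi$ on $[-r,r]$ with the same mass as $\nu_r=\nu|_{[-r,r]}$, put
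$$\mathcal E(\varpi)=-\frac12\iint\log|s-t|\,d\varpi\,d\varpi+\int\Big(V(s)-\int_{r<|t|<2r}\log|s-t|\,d\nu(t)\Big)d\varpi(s).$$
This functional is lower semicontinuous, bounded below, and not identically infinite. Let $\varpi_r$ be a minimizer, and put $\nu^{(r)}=\nu-\nu_r+\varpi_r$.

Since $\nu_r$ is atomless, a nondecreasing map $L_*$ of $[-r,r]$ into itself carries $\nu_r$ to $\varpi_r$. Extend it by the identity. The formula defining $\mathcal D$ gives
$$\mathcal D(L_*,\nu)=\mathcal E(\nu_r)-\mathcal E(\varpi_r)\in[0,\infty].$$
Choose deformations $L^k$, equal to the identity outside $[-r,r]$, that converge to $L_*$ $\nu$-almost everywhere. Apply (5.19) to $\delta\,\mathrm{id}+(1-\delta)L^k$.

The logarithm in $\mathcal D$ is at least $\log\delta$. Thus Fatou's lemma and the lower semicontinuity of $\mathcal J$ allow $k\to\infty$. The limiting logarithm is at least $\log(1-\delta)+\log L_*[s,t]$, so we may then let $\delta\to0$. We obtain
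$$\mathcal J(\nu)\ge\mathcal J(\nu^{(r)})+\mathcal E(\nu_r)-\mathcal E(\varpi_r).\tag{5.20}$$

In particular, $\mathcal E(\nu_r)<\infty$. On the segment from $\varpi_r$ to $\nu_r$, the functional $\mathcal E$ is quadratic, with nonnegative initial derivative. By (2.1), for every $\phi\in C_c^\infty$,
$$\mathcal J(\nu)\ge\tfrac12\|\nu-\nu^{(r)}\|^2\ge(\nu-\nu^{(r)})(\phi)-\tfrac12\sigma^2(\phi).\tag{5.21}$$

*Step 2: the minimizers tend to $\nu_\circ$.* By (5.20), every $\nu^{(r)}$ lies in the compact set $\mathcal P_A$. Minimality gives $\mathcal A_\varphi(\nu^{(r)})=0$ for all $\varphi\in C_c^\infty(-r,r)$. Hence any limit point $m\in\mathcal P_A$, as $r\to\infty$, satisfies $\mathcal A_\varphi(m)=0$ for every $\varphi$.

Pick functions satisfy $|m'(w)|\le|m(w)|/\Im w$. Since $m\in\mathcal P$, it follows that $|m(w)|\le C(1+1/\Im w)$ on $\mathbb C^+$. Consider
$$k(w)=\int\varphi(s)\,m(s+w)^2\,ds.$$
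Every derivative of $k$ is $O(1+(\Im w)^{-2})$, because derivatives can be moved onto $\varphi$. Integrating vertically three times shows that $k$ is bounded and continuous up to the real axis. Its boundary values are real by (5.10).

By reflection and Liouville's theorem, $k$ equals the constant $-\pi^2\int\varphi$. Hence $m\equiv i\pi$, and $\nu^{(r)}\to\nu_\circ$. Let $r\to\infty$ in (5.21) and take the supremum over $\phi$. ∎

Now let $\mathcal C$ be a closed set of measures. Cover the compact set $\mathcal C\cap\mathcal P_A$ by finitely many neighborhoods from the definition of $\mathcal J$. Together with $\mathcal C^c$, they form a neighborhood of $\mathcal P_A$. By Lemma 4, $\tilde\nu_y$ lies outside that neighborhood with probability $O(n^{-A})$. Letting $A\to\infty$ proves the large deviation upper bound, uniformly in $y$. In particular,
$$\tilde\nu_y\longrightarrow\nu_\circ\quad\text{in probability, uniformly in }y\in J_0.\tag{5.22}$$

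### 5.7. The lower bounds

A *smooth profile* is a measure $(1+\psi)\nu_\circ$, where $\psi\in C_c^\infty$, $\int\psi=0$ and $1+\psi>0$. It equals $L\nu_\circ$, where $L^{-1}(s)=s+\int_{-\infty}^s\psi$.

For $\nu_\circ$, the potential $V(s)-\int_{-r}^r\log|s-t|\,dt$ has derivative $\Re m=0$. Therefore
$$\mathcal D(L,\nu_\circ)=-\tfrac12\|\psi\|^2=-\mathcal I(L\nu_\circ).\tag{5.23}$$

**Lemma 8.** *If $\mathcal I(\nu)\le e$, where $0<e<\infty$, then $\nu$ is a vague limit of smooth profiles with $\mathcal I<e$.*

*Proof.* Mollify $\nu-\nu_\circ$ and multiply it by $1-\varepsilon$. The result is a smooth function $\psi\in L^2$ with $\psi\ge-1+\varepsilon$ and $\frac12\|\psi\|^2<e$.

Take $\omega\in C_c^\infty$ with $0\le\omega\le1$ and $\omega=1$ near zero. With $\omega_r=\omega(\cdot/r)$, define
$$P_r\psi=\omega_r\Big(\psi-\frac{\int\omega_r\psi}{\int\omega_r}\Big).$$
The subtracted constant tends to zero because $\psi\in L^2$. Thus $P_r\psi$ defines a smooth profile for large $r$. It remains to show that $\|P_r\psi-\psi\|\to0$.

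Recall that $2\pi^2\sigma^2(\phi)=\iint\phi[s,t]^2\,ds\,dt$. With $\bar\phi=\int\omega\phi/\int\omega$, the product rule and Jensen's inequality give
$$\sigma^2(P_1\phi)\le C\sigma^2(\phi)+C\int\frac{(\phi(t)-\bar\phi)^2}{1+t^2}\,dt\le C\sigma^2(\phi).$$
The operators $P_r$ are symmetric in $L^2$, and $\sigma$ is invariant under dilation. By duality, they are uniformly bounded for $\|\cdot\|$. For large $r$, they fix any given $C_c^\infty$ function of integral zero. Such functions are dense for $\|\cdot\|$, which proves the convergence. ∎

**Part (i).** Let $\nu_1=L\nu_\circ$ be a smooth profile. Apply Lemma 6 with $\Psi=1$ and $B=1$. By (5.22), $Z(1)\to1$. Hence (5.23) gives
$$\mathbb P(\tilde\nu_y\in\mathcal O)\ge\tfrac12n^{-\mathcal I(\nu_1)-\varepsilon}$$
for every neighborhood $\mathcal O$ of $\nu_1$ and all large $n$. Lemma 8 now gives the large deviation lower bound.

**Part (ii).** By Lemma 8, it suffices to treat a small neighborhood $\mathcal O$ of a smooth profile $\nu_1=L\nu_\circ$ with $e=\mathcal I(\nu_1)<1$. Put $\varepsilon=(1-e)/4$, and take $\zeta$ from Lemma 6 with $B=1$.

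Choose $M=\lceil n^{1-2\varepsilon}\rceil$ points $y_1,\dots,y_M\in J_0$, with consecutive spacing $n^{-1+\varepsilon}$. Define
$$Y_k=n^{\zeta(\tilde\nu_{y_k})},\qquad\Psi_k=\Big(1+\sum_{l\ne k}Y_l\Big)^{-1}.$$
Since $\sum_{l\ne k}Y_l\Psi_k\le1$, the first and second derivatives of $\log\Psi_k$ have absolute sums $O(\log n)$ and $O(\log^2n)$. Thus $\Psi_k$ is a weight, local at $y_k$. The spacing is much larger than $\ell/n$, so the deformation at $y_k$ leaves $\Psi_k$ unchanged.

Let $Z_k(t)$ be the corresponding function in Lemma 6. That lemma holds along arbitrary sequences, and hence uniformly in $k$. Since $Y_k\le1$, we have $\Psi_k\le1/\sum_lY_l$. Consequently,
$$\sum_{k=1}^MZ_k(0)=\mathbb E\sum_{k=1}^M\Psi_kY_k\le1.\tag{5.24}$$

Let $\mathcal B$ be the event that no $\tilde\nu_{y_k}$ lies in $\mathcal O$. Suppose that $\mathbb P(\mathcal B)\ge\delta>0$ along a subsequence. On $\mathcal B$, every $\Psi_k$ is at least $1/2$. By (5.22), $\zeta(L\tilde\nu_{y_k})=0$ with probability tending to one, uniformly in $k$. Thus $Z_k(1)\ge\delta/4$ for large $n$ in the subsequence. Lemma 6 gives
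$$\sum_{k=1}^MZ_k(0)\ge\frac\delta4Mn^{-e-\varepsilon}\ge\frac\delta4n^{\varepsilon},$$
contradicting (5.24). Hence $\mathbb P(\mathcal B)\to0$.

**Return to the eigenvalues of $\mathbf A_n$.** Let $x=y^2$. On any fixed compact set and for large $n$, the atoms of $\nu_{n,x}$ are the images of the nearby atoms of $\tilde\nu_y$ under
$$s\longmapsto\frac{c_n}{c}\,s\Big(1+\frac{\eta_ys}{2y}\Big).$$
This map tends to the identity locally uniformly. By Lemma 4, local masses are bounded with probability $1-O(n^{-A})$, with a bound depending on $A$. Hence, for each $\phi\in C_c^\infty$ and $\varepsilon>0$, the event
$$\sup_{y\in J_0}|\nu_{n,y^2}(\phi)-\tilde\nu_y(\phi)|\le\varepsilon$$
is overwhelming. Both parts therefore transfer to $\nu_{n,x}$, and Theorem 3 is proved. ∎
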